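# How partial the equivalence between ℓ₀-regularized and k-sparse least squares can be for isotropic data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nikolova showed that ℓ₀-regularized least squares and k-sparse least squares have the same global minimizers at certain sparsity levels, which always include the two extreme ones. We ask how many further levels can be guaranteed for typical data. The matrix is any $M\times N$ matrix of rank $M<N$, and the data are isotropic Gaussian. A third level exists with probability at least $1-1/M$, and this bound is sharp. A fourth cannot be guaranteed: if $N/M$ outgrows every power of $\log M$, open sets of matrices have exactly three levels with probability tending to one. When $(\log\log M)^2\ll\log(N/M)\le\frac13\log^2M$, the least possible probability of a fourth level is $\exp\big(-(1+o(1))\sqrt{\frac12\log(N/M)}\,\big)$. When $N/M$ is bounded and $M$ is large, a fourth level has probability bounded away from zero. A fifth can be avoided with probability tending to one, even for $N=M+1$. The matrices we construct are in general position but severely ill-conditioned.

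**Keywords:** ℓ₀-regularization; k-sparsity constraint; partial equivalence; regularization path; convex minorant; isotropic data.

## 1 Introduction

Given $A\in\mathbb R^{M\times N}$ and $d\in\mathbb R^M$, consider the problems

$$(\mathcal C_k)\qquad \min_u\ \|Au-d\|^2\quad\text{subject to}\quad\|u\|_0\le k,$$

$$(\mathcal R_\beta)\qquad \min_u\ \|Au-d\|^2+\beta\|u\|_0,\qquad\beta>0,$$

where $\|u\|_0$ counts the nonzero entries of $u$. Let $c_k=c_k(A,d)$ be the optimal value of $(\mathcal C_k)$, and let $L$ be the least $k$ with $c_k=0$. Nikolova [7] described the relationship between the two problems through the set of *levels*

$$J=J(A,d):=\{k\le L\mid(\mathcal C_k)\text{ and }(\mathcal R_\beta)\text{ have the same optimal set for some }\beta>0\}.$$

This set always contains $0$ and $L$, so the problems are always *partially equivalent*. They are *quasi-completely equivalent* when $J=\{0,\dots,L\}$.

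The two guaranteed levels give only the null vector and exact fits of the data. The Monte Carlo tests in [7] suggest that much more holds for typical data: quasi-complete equivalence occurred in over 93% of the trials with random $5\times10$ matrices. Section 8 of [7] asks how this depends on the size, the scaling and the distribution of $(A,d)$.

*Our goal is to determine how many levels can be guaranteed for every matrix when the data are typical.* Since $J$ does not change when $d$ is rescaled, we take all directions of $d$ to be equally likely.

**H1.** *The matrix $A$ is deterministic with $\operatorname{rank}(A)=M$ and $2\le M<N$. The vector $d$ is standard Gaussian in $\mathbb R^M$.*

Under H1, $L=M$ almost surely.

### 1.1 A brief tour of earlier work

Soussen, Idier, Duan and Brie [9] identify the solutions of $(\mathcal R_\beta)$ with the convex envelope of the error–sparsity Pareto front. They note that the choice of formulation depends on the size of the nonconvex parts of this front. The error-constrained problem is treated in [13], and (non-)equivalence statements are surveyed in [11]. Algorithms for computing the path appear in [3, 4, 9]. We know of no earlier bound on the distribution of $\sharp J$ that holds for all matrices, and of no example in which $\sharp J$ stays bounded for most data as $M\to\infty$.

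Several of our tools are classical. The convex minorant of a random walk was described by Sparre Andersen [10]; see [1]. Shibata [8] and Woodroofe [14] applied fluctuation theory to selection among *nested* models. The nested limit of clustered columns used in Theorem 3(b) is familiar from flat limits of kernel matrices [2]. Lemma 3 is the usual counting bound of sparse approximation; compare [6]. Choosing one column from each section of a dictionary is the idea behind sparse regression codes [12].

### 1.2 Main contributions

All statements below assume H1, and limits are taken as $M\to\infty$. Set

$$p(M,N):=\inf_A\ \mathbb P(\sharp J\ge4),\qquad\lambda:=\sqrt{\tfrac12\log(N/M)},\tag{1}$$

where the infimum is over the $M\times N$ matrices of rank $M$.

- Every matrix satisfies $\mathbb P(\sharp J\ge3)\ge1-1/M$. This is sharp for all $M$ and $N$ (Theorem 3).
- If $\log(N/M)/\log\log M\to\infty$, there are open sets of matrices and a deterministic $n$ for which $\mathbb P(J=\{0,n,M\})\to1$ (Theorems 5 and 6(a)). *Thus the guarantee of [7] improves by exactly one level for typical data.*
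- If $(\log\log M)^2\ll\log(N/M)\le\frac13\log^2M$, then $p(M,N)=e^{-(1+o(1))\lambda}$ (Theorem 6(b)). This covers $N=\lceil M^a\rceil$ for every fixed $a>1$.
- If $N=O(M)$, then $\liminf p(M,N)>0$ (Theorem 4). For every $N>M$, some matrices have exactly four levels with probability tending to one. Finitely many further levels proportional to $M$ can be prescribed (Theorem 7).

### 1.3 Paper overview

Section 2 proves the bounds that hold for all matrices. Section 3 develops a method for building matrices whose optimal values have a corner at a chosen level. Sections 4 and 5 apply it to large and to arbitrary redundancy $N/M$. Section 6 lists open questions. The lemmas are proved in the appendices.

### 1.4 Notation

We write $[n]=\{1,\dots,n\}$. Logarithms are natural. The space of vectors supported in $\omega$ is $\mathbb R^\omega$. For a matrix $G$, the submatrix of columns in $\omega$ is $G_\omega$, and the submatrix of rows in $B$ is $G^B$. A matrix is in *general position* if none of its minors vanishes. Finally,

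$$S_j:=d_1^2+\dots+d_j^2,\qquad S'_j:=d_{M-j+1}^2+\dots+d_M^2 .$$

## 2 Levels that no matrix can avoid

### 2.1 Preliminaries

We use two known results. The first restates the condition $\beta_k<\beta_k^{\mathrm U}$ of [7] geometrically.

**Theorem 1** ([7], Theorems 4 and 6, Lemma 6). *Let $\operatorname{rank}(A)=M<N$ and $d\ne0$. Then $J$ is the set of abscissae of the vertices of the greatest convex minorant of $(c_k)_{k=0}^L$. If $(k,c_k)$ lies strictly above this minorant, then no problem $(\mathcal R_\beta)$ has a global minimizer with exactly $k$ nonzero entries.*

**Theorem 2** ([10]; see [1], Theorem 1). *Consider a walk with $M$ i.i.d. increments having a continuous law. The ranked lengths of the faces of its greatest convex minorant are distributed as the ranked cycle lengths of a uniform permutation of $[M]$.*

**Definition 1.** Let $\{0,M\}\subseteq K\subseteq\{0,\dots,M\}$. A sequence $(c_k)_{k=0}^M$ has *type $K$* if the polygonal line through the points $(k,c_k)$, $k\in K$, has strictly increasing slopes, and all other points $(k,c_k)$ lie strictly above it.

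Having type $K$ is an open condition on the sequence. If the optimal values have type $K$ and $L=M$, then $J=K$. In that case every global minimizer of every $(\mathcal R_\beta)$ satisfies $\|u\|_0\in K$, even at critical values of $\beta$.

Put $\psi(y):=(ye^{1-y})^{1/2}$. The Chernoff bounds for $\chi^2$ variables are

$$\mathbb P(S_j\ge yj)\le\psi(y)^j\quad(y>1),\qquad\mathbb P(S_j\le yj)\le\psi(y)^j\quad(0<y<1).\tag{2}$$

One has $\psi(y)\le e^{-(y-1)^2/8}$ for $0<y\le2$.

**Lemma 1.** *If $y>1$, then $\mathbb P(\exists j\in[M]:S_j\ge yj)\le2\psi(y)$. If $0<y<1$, then $\mathbb P(\exists j\in[M]:S'_j\le yj)\le2\psi(y)$.*

Let $k_-$ be the least positive element of $J$, and let $k_+$ be its largest element below $M$.

**Lemma 2.** *Let H1 hold. There is an orthonormal basis, depending only on $A$, in which the coordinates $z_1,\dots,z_M$ of $d$ satisfy $c_k\le\sum_{i>k}z_i^2$ for all $k$. Almost surely,*

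$$k_-z_1^2\le\|d\|^2,\qquad c_{k_+}\le Mz_M^2,\qquad c_j\ge\frac{M-j}{M}\,c_{k_+}\quad(k_+\le j\le M).\tag{3}$$

**Lemma 3.** *Let H1 hold. For $0\le m<M$ and $y>0$,*

$$\mathbb P(c_m\le y)\le\binom Nm\Big(\frac{ey}{M-m}\Big)^{(M-m)/2}.$$

### 2.2 The third level

**Theorem 3.** *Let H1 hold.*

(a) *$\mathbb P(J=\{0,M\})\le1/M$.*

(b) *Let $a:\mathbb R\to\mathbb R^M$ be smooth, with $a(0),a'(0),\dots,a^{(M-1)}(0)$ linearly independent. Let $t_1,\dots,t_N$ be distinct and set $A_\varepsilon:=(a(\varepsilon t_1),\dots,a(\varepsilon t_N))$. As $\varepsilon\downarrow0$, the ranked gaps of $J(A_\varepsilon,d)$ converge in law to the ranked cycle lengths of a uniform permutation of $[M]$. In particular, (a) is sharp.*

*Proof.* (a) If $J=\{0,M\}$, then $c_k\ge(1-k/M)\|d\|^2$ for all $k$. By Lemma 2, the walk $k\mapsto\sum_{i>k}z_i^2$ then lies above its chord, so its convex minorant has one face. By Theorem 2 this has the probability that a permutation is a single cycle, namely $1/M$.

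(b) Fix $\omega$ with $\sharp\omega=k\le M$. The divided differences of $a$ of orders $0,\dots,k-1$ on the nodes $\varepsilon t_i$, $i\in\omega$, span the range of $(A_\varepsilon)_\omega$. They converge to $a^{(j)}(0)/j!$ for $0\le j<k$. So the range has a limit of dimension $k$ that does not depend on $\omega$.

Hence $c_k(A_\varepsilon,d)\to\sum_{i>k}z_i^2$ in suitable orthonormal coordinates. Almost surely no three points of this walk are collinear, and then $J(A_\varepsilon,d)$ equals its vertex set for small $\varepsilon$. Apply Theorem 2. □

**Example 1.** Part (b) applies to Gaussian deconvolution on a fine cluster of nodes, where $a(t)=(e^{-(y_i-t)^2})_{i\in[M]}$ with distinct $y_i$. In the limit, $\mathbb E\,\sharp J=1+\sum_{j=1}^M1/j$, and quasi-complete equivalence has probability $1/M!$. ♢

This example might suggest that every matrix has at least of order $\log M$ levels on average. Section 4 shows that this is false.

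### 2.3 The fourth level

**Theorem 4.** *There are absolute constants $M_0$ and $\kappa>0$ such that, if H1 holds, $M\ge M_0$ and $\log(N/M)\le\frac13\log^2M$, then*

$$\mathbb P(\sharp J\ge4)\ge\kappa\,(1+\lambda)^{-1/2}e^{-\lambda}.$$

*Proof.* Set

$$s:=2\lambda+2,\qquad\theta:=e^{-2\lambda-8},\qquad m:=\lfloor M/s\rfloor,\qquad h:=\lfloor M/2\rfloor .$$

The assumption gives $\lambda\le0.41\log M$, hence $\theta M\ge e^{-8}M^{0.18}$.

We have $\binom Nm\le(esN/M)^{M/s}$ and $e\theta M/(M-m)\le e^{-2\lambda-6}$. Lemma 3 and $\log s\le2\lambda+1$ yield

$$\mathbb P(c_m\le\theta M)\le\exp\Big(\frac Ms\big[1+\log s+2\lambda^2-(\lambda+3)(2\lambda+1)\big]\Big)\le e^{-M/s}.$$

Together with (2), this shows that the event

$$\mathcal E:=\{c_m>\theta M,\ \ \|d\|^2\le(1+1/s)M\}$$

has probability $1-O(1/M)$.

Suppose that $\mathcal E$ holds and $\sharp J\le3$. Then $k_+\le k_-$, and (3) has two consequences.

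(i) If $z_1^2\ge s+1$, then $k_+\le m\le h$. Hence $c_h\ge c_{k_+}/2\ge c_m/2>\theta M/2$.

(ii) If $z_1^2\ge3$ and $z_M^2\le\theta/8$, then $k_+\le h$. Hence $c_h\le c_{k_+}\le\theta M/8$.

The function $d\mapsto\sqrt{c_h}$ is the distance to a set, so it is 1-Lipschitz. By Gaussian concentration [5], each of its one-sided deviations by $t$ from a median has probability at most $e^{-t^2/2}$. Therefore at least one of the events $\{c_h>\theta M/2\}$ and $\{c_h\le\theta M/8\}$ has probability at most $e^{-\theta M/64}=O(1/M)$. Using (i) or (ii) accordingly,

$$\mathbb P(\sharp J\ge4)\ge\min\big\{\mathbb P(z_1^2\ge2\lambda+3),\ \mathbb P(z_1^2\ge3)\,\mathbb P(z_M^2\le\theta/8)\big\}-O(1/M).$$

The two terms in the minimum are of order $(1+\lambda)^{-1/2}e^{-\lambda}$ and $e^{-\lambda}$. Both dominate the error term because $e^{-\lambda}\ge M^{-0.41}$. □

## 3 Building corners in the optimal values

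### 3.1 Limit profiles

**Definition 2.** A *limit profile* is a family of functions $\bar c_k:\mathbb R^M\to\mathbb R$, $0\le k\le M$, which is the pointwise limit of $c_k(A^{(\nu)},\cdot)$ for a sequence of $M\times N$ matrices in general position.

**Lemma 4.**

(a) *Every sequence of limit profiles has a subsequence that converges pointwise to a limit profile.*

(b) *Let $\bar c$ be a limit profile and $\pi<\mathbb P(\bar c(d)\text{ has type }K)$. The matrices $A$ in general position with $\mathbb P(c(A,d)\text{ has type }K)>\pi$ form a nonempty open set.*

We obtain limit profiles by scaling rows. Partition $[M]$ into intervals, called *bands*. Let $k$ belong to the band $B=\{a+1,\dots,b\}$. For $G\in\mathbb R^{M\times N}$ and $\sharp\omega=k$, define

$$Y_\omega(G):=\{G^Bu\mid u\in\mathbb R^\omega,\ G^{[a]}u=0\},\qquad e_k(G,d):=\min_{\sharp\omega=k}\operatorname{dist}^2(d_B,Y_\omega(G)).$$

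**Lemma 5.** *Fix the bands and any $T\in\mathbb R^{M\times N}$. Let $G^{(\nu)}\to T$, with each $G^{(\nu)}$ in general position. Along a subsequence, the limits $\bar e_k(d):=\lim e_k(G^{(\nu)},d)$ exist for all $k$ and $d$, and*

$$\bar c_0=\|d\|^2,\qquad\bar c_k=\bar e_k+\sum_{i>b}d_i^2\qquad(a<k\le b)\tag{4}$$

*is a limit profile. Moreover:*

(a) *$\bar e_k\ge0$, with equality if $k=b$;*

(b) *if $\sharp\omega=k$ and $T^{[a]}_\omega$ has rank $a$, then $\bar e_k\le\operatorname{dist}^2(d_B,Y_\omega(T))$.*

We say that the profile (4) is *attached to $T$*. On a band consisting of the single row $k$, it equals $\sum_{i>k}d_i^2$.

Lower bounds on $\bar e_k$ need more care. A perturbation of dependent columns creates new directions in their span, however small the perturbation is. The next lemma confines those directions to a few coordinates.

**Lemma 6.** *Let $V,Q\in\mathbb R^{r\times N}$ and $V_\eta:=V+\operatorname{diag}(\eta^2,\eta^4,\dots,\eta^{2^r})\,Q$. Suppose $Q$ is injective on a subspace $W$. Then $V_\eta$ is injective on $W$ for small $\eta>0$. As $\eta\downarrow0$, the space $V_\eta W$ converges to a subspace of $VW+\mathbb R^E$, for some $E\subseteq[r]$ with $\sharp E\le\dim W$.*

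### 3.2 A band that produces a corner

We want a band in which $n$ columns fit the data well, while *each* further column gains very little. A small total residual is not enough, since one more column might remove much of it.

Fix integers $n\ge2$ and $s\ge8$, put $r:=ns$, and suppose $n-1+r\le M$. Fix $0<\gamma\le2^{-11}$ and put $\delta:=\sqrt{\gamma/(4\log M)}$. We use the geometric grids

$$\Gamma:=\{0\}\cup\{\pm(1+\delta)^j\mid j\in\mathbb Z\},\qquad\Gamma_M:=\{v\in\Gamma\mid M^{-3}\le|v|\le M^3\}.$$

Since $\log(1+\delta)\ge\delta/2$, we have $\sharp\Gamma_M\le26\delta^{-1}\log M$. Assume that

$$N\ge n\big(52\,\gamma^{-1/2}\log^{3/2}M\big)^s.\tag{5}$$

We can then label some columns by the pairs $(j,v)\in[n]\times\Gamma_M^s$. Those with first label $j$ form *section $j$*. For $u\in\mathbb R^N$, set $\tau_j(u):=\sum_vu_{j,v}$ and

$$Hu:=\big(\tau_j(u)-\tau_{j+1}(u)\big)_{j<n}\in\mathbb R^{n-1},\qquad Vu:=\Big(\sum_vu_{j,v}\,v\Big)_{j\le n}\in(\mathbb R^s)^n=\mathbb R^r .$$

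The unlabelled columns of $H$ and $V$ are zero. The rows of $H$ and $V$ are jointly independent, because $\Gamma_M^s$ affinely spans $\mathbb R^s$.

Call $x\in\mathbb R^r$ *regular* if $M^{-2}\le|x_i|\le2\sqrt{\log M}$ for all $i$, and at most $r/8$ entries satisfy $|x_i|\le1/16$. By a union bound and Hoeffding's inequality, a standard Gaussian vector is regular with probability at least $1-2/M-e^{-r/128}$.

**Proposition 1.** *Let the first $n-1$ rows of $T$ be $H$, and let its next $r$ rows be $V$. Let $B=\{n,\dots,n-1+r\}$ be one of the bands. There is a limit profile attached to $T$ such that, whenever $d_B$ is regular,*

$$\bar e_n\le\gamma r,\qquad\bar e_n-\bar e_{n+t}\le8\gamma s\,t\quad(1\le t<r).\tag{6}$$

*Proof.* *Step 1: the approximating matrices.* Call $\omega$ *short* if $n<\sharp\omega\le9n/8$, and put $W_\omega:=\ker H\cap\mathbb R^\omega$. Take $Q\in\mathbb R^{r\times N}$ in general position. It is injective on $\mathbb R^\omega$ for short $\omega$, since $\sharp\omega\le r$. By Lemma 6, so is $V_\eta$ for small $\eta$. The same lemma shows that $V_\eta W_\omega$ converges to a subspace of $VW_\omega+\mathbb R^{E_\omega}$, where $\sharp E_\omega\le\dim W_\omega$.

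Let $T_\eta$ be $T$ with $V$ replaced by $V_\eta$. Fix a small $\eta$ and let $G\to T_\eta$. The vectors $u\in\mathbb R^\omega$ with $\|G^Bu\|=1$ and $G^{[n-1]}u=0$ stay bounded, by injectivity, and their limit points lie in $W_\omega$. So the unit vectors of $Y_\omega(G)$ approach $V_\eta W_\omega$ uniformly.

Now take $\eta_\nu\downarrow0$. Choose $G^{(\nu)}$ in general position, within $1/\nu$ of $T_{\eta_\nu}$, such that for every short $\omega$ all unit vectors of $Y_\omega(G^{(\nu)})$ lie within $1/\nu$ of $V_{\eta_\nu}W_\omega$. Let $\bar c$ be the profile given by Lemma 5. It does not depend on any choice of data.

Write $x:=d_B$. The projections of $x$ onto $Y_\omega(G^{(\nu)})$ accumulate only in $VW_\omega+\mathbb R^{E_\omega}$. Hence

$$\bar e_{n+t}\ge\min_{\sharp\omega=n+t}\ \min_{u\in W_\omega}\ \sum_{i\notin E_\omega}(x-Vu)_i^2\qquad(1\le t\le n/8).\tag{7}$$

*Step 2: level $n$.* Let $x$ be regular. For $\tau\ne0$, put

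$$\varphi(\tau):=\sum_{i=1}^r\operatorname{dist}^2(x_i,\tau\Gamma).$$

Each term is at most $\delta^2x_i^2\le\gamma$. The function $\varphi$ is continuous, even, and invariant under $\tau\mapsto(1+\delta)\tau$. So it attains its minimum $\varphi^*\le\gamma r$ at some $\tau^*\in[1,1+\delta]$.

Let $\tau^*w_i$ be a point of $\tau^*\Gamma$ nearest to $x_i$. Since $\delta\le1/2$, we have $|x_i|/3\le|w_i|\le2|x_i|$, so $w_i\in\Gamma_M$. The vector $w$ therefore selects one column in each section. For this set $\omega$ of columns, $H_\omega$ has rank $n-1$. The vector $u=\tau^*\mathbf 1_\omega$ satisfies $Hu=0$ and $Vu=\tau^*w$. Lemma 5(b) gives

$$\bar e_n\le\varphi^*\le\gamma r .$$

*Step 3: higher levels.* If $t>n/8$, then (6) follows from $\bar e_n\le\gamma ns<8\gamma st$. Let $1\le t\le n/8$, $\sharp\omega=n+t$ and $u\in W_\omega$. All the section sums $\tau_j(u)$ have a common value $\tau$.

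Suppose $\tau\ne0$. Then $\omega$ meets every section, so $\sharp E_\omega\le\dim W_\omega=t+1$. At most $t$ sections contain more than one element of $\omega$. On the other sections, the entries of $Vu$ belong to $\tau\Gamma$. The sum in (7) is therefore at least

$$\varphi(\tau)-\gamma(st+t+1)\ge\varphi^*-3\gamma st .$$

Suppose $\tau=0$. Then $Vu$ vanishes on every section that contains at most one element of $\omega$. There are at least $(n-t)/2\ge7n/16$ such sections. Also $\sharp E_\omega\le9n/8\le9r/64$. Thus $Vu$ vanishes on at least $r/4$ coordinates outside $E_\omega$. By regularity, at least $r/8$ of them have $|x_i|>1/16$. The sum in (7) is at least $2^{-11}r\ge\varphi^*$.

In both cases the sum is at least $\bar e_n-3\gamma st$, which proves (6). □

**Remark 1.** Least squares is free to choose the common coefficient $\tau$. With a uniform grid it could shrink $\tau$, and so leave large errors on a few outlying coordinates. One more column would then gain too much. The geometric grid removes any benefit of shrinking $\tau$. ♢

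## 4 Matrices with a single nontrivial level

**Theorem 5.** *There are absolute constants $M_0$ and $\kappa'$ with the following property. Let $M\ge M_0$, let $s$ be an integer with $8\le s\le0.9\log M$, and let*

$$N\ge M\big(240\,e^{s/2}\log^2M\big)^s,\qquad n:=\Big\lfloor\frac{(1-e^{-s})M}{s+1}\Big\rfloor .\tag{8}$$

*Then, for standard Gaussian $d$ and all $A$ in a nonempty open set of $M\times N$ matrices in general position,*

$$\mathbb P\big(c(A,d)\text{ has type }\{0,n,M\}\big)\ge1-\kappa'\sqrt s\,e^{-s/2}.$$

*Proof.* Put $\rho:=e^{-s}$, $\gamma:=\rho/(20s)$ and $r:=ns$. Then $\gamma\le2^{-11}$, and (8) implies (5). Let $T$ consist of $H$, then $V$, then $\ell:=M-(n-1+r)$ zero rows. Note that

$$M^{0.1}\le\rho M\le\ell\le\rho M+s+2 .$$

Take $B=\{n,\dots,n-1+r\}$ as one band, and make every other row a band of its own. The profile of Proposition 1 is

$$\bar c_k=\begin{cases}\|d\|^2-S_k,&k<n,\\ \bar e_k+S'_\ell,&k\in B,\\ S'_{M-k},&k>M-\ell .\end{cases}$$

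By (2), with probability $1-O(1/M)$ the vector $d_B$ is regular and

$$\|d_B\|^2\ge r-n/2,\qquad\rho M/2\le S'_\ell\le2\rho M .$$

By Lemma 1, except with probability $2\psi(s-1)+2\psi(4\rho)=O(\sqrt s\,e^{-s/2})$,

$$S_j<(s-1)j\quad\text{and}\quad S'_j>4\rho j\qquad\text{for all }j\in[M].\tag{9}$$

Assume all these properties. Then $\rho M/2\le\bar c_n\le3\rho M$ and $n\le M/9$. The rates of decrease of the polygonal line through the levels $0,n,M$ satisfy

$$\sigma_1:=\frac{\bar c_0-\bar c_n}{n}\ge\frac{\|d_B\|^2-\gamma r}{n}\ge s-1,\qquad\frac\rho2\le\sigma_2:=\frac{\bar c_n}{M-n}\le4\rho .$$

In particular $\sigma_1>\sigma_2$. Every other point lies strictly above this line:

- for $0<k<n$, (9) gives $\bar c_0-\bar c_k=S_k<\sigma_1k$;
- for $1\le t<r$, (6) gives $\bar c_n-\bar c_{n+t}\le0.4\rho t<\sigma_2t$;
- for $1\le j<\ell$, (9) gives $\bar c_{M-j}=S'_j>\sigma_2j$.

So $\bar c(d)$ has type $\{0,n,M\}$. Since $1/M\le e^{-s/2}$, Lemma 4(b) completes the proof. □

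**Theorem 6.** *Let $M\to\infty$ and $N=N(M)$, and let $d$ be standard Gaussian.*

(a) *If $\log(N/M)/\log\log M\to\infty$, there are integers $0<n<M$ and nonempty open sets of matrices for which $\mathbb P(J=\{0,n,M\})\to1$.*

(b) *If $\log(N/M)/(\log\log M)^2\to\infty$ and $\log(N/M)\le\frac13\log^2M$, then*

$$\boxed{\,p(M,N)=\exp\Big(-(1+o(1))\sqrt{\tfrac12\log(N/M)}\Big).}$$

*Proof.* The condition on $N$ in (8) reads

$$2\lambda^2\ge s^2/2+s\,(2\log\log M+\log240).$$

In case (a), it holds when $s\to\infty$ slowly enough, and Theorem 5 applies.

In case (b), fix $\epsilon\in(0,1)$ and take $s=\lfloor2(1-\epsilon)\lambda\rfloor$. Then $s\le0.82\log M$. The condition holds for large $M$ because $\lambda/\log\log M\to\infty$. Theorem 5 gives $p(M,N)\le e^{-(1-\epsilon-o(1))\lambda}$. Since $\epsilon$ is arbitrary, this matches the lower bound of Theorem 4. □

**Discussion on Theorem 6.** The exponent comes from a balance between the two ends of the path. An initial rate of decrease $s$ is beaten by one large data coordinate with probability about $e^{-s/2}$. A final rate $\rho$ is undercut by one small coordinate with probability about $\sqrt\rho$. A single corner joining these rates must reach squared error $\rho M$ with about $M/s$ columns, which requires $N/M$ to be about $\rho^{-s/2}$. The two probabilities agree at $s=2\lambda$.

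The constructions transfer to any law of the data that is fixed before the matrix is chosen.

**Corollary 1.** *Let H1 hold, and let $\mu$ be any probability law on $\mathbb R^M\setminus\{0\}$. For every $K$, there is an orthogonal matrix $U$ with $\mu\{y\mid J(UA,y)=K\}\ge\mathbb P(J(A,d)=K)$.*

*Proof.* We have $J(UA,y)=J(A,U^{\mathrm T}y)$. If $U$ is Haar distributed, the direction of $U^{\mathrm T}y$ is uniform. So the left side has mean equal to the right side. □

## 5 Matrices with arbitrary redundancy

When $N=O(M)$, Theorem 4 prevents $\mathbb P(\sharp J\le3)$ from tending to one. The case $q=0$ of the next theorem shows that four levels are always attainable.

**Theorem 7.** *Fix $q\ge0$ and $0<x_1<\dots<x_q<1$. Let $N=N(M)>M$ be arbitrary, and let $d$ be standard Gaussian. There are integers $k_0>0$ and $k_{q+1}<M$, with $k_0=o(M)$ and $k_{q+1}=M-o(M)$, and nonempty open sets of matrices in general position, for which $c(A,d)$ has type*

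$$K=\{0,\ k_0,\ \lfloor x_1M\rfloor,\dots,\lfloor x_qM\rfloor,\ k_{q+1},\ M\}$$

*with probability tending to one as $M\to\infty$.*

*Proof.* *Step 1: the bands.* Put $x_0:=0$, $x_{q+1}:=1$, $f(x):=1+x(1-x)$, and

$$R:=M^{3/5},\quad s:=\lfloor\sqrt{\log M}\rfloor,\quad\gamma:=s^{-2},\quad n:=\lfloor R/s\rfloor,\quad\ell:=\lfloor R/\log M\rfloor .$$

Let $r_0:=ns$, and $r_i:=\lfloor Rf(x_i)\rfloor$ for $1\le i\le q+1$. Set

$$k_0:=n,\qquad k_i:=\lfloor x_iM\rfloor\quad(1\le i\le q),\qquad k_{q+1}:=M-\ell-r_{q+1}+1 .$$

For large $M$, the intervals $B_i:=\{k_i,\dots,k_i+r_i-1\}$ are disjoint. They are bands, and every other row is a band of its own.

*Step 2: the matrix $T$.* Its first rows are $H$ and $V$. These are supported on a set $\Omega_0$ of at most $n(52s\log^{3/2}M)^s=M^{3/5+o(1)}$ columns.

Let $\Theta$ be the set of multiples of $M^{-1/3}$ in $[-\log M,\log M]$. For $1\le i\le q+1$, choose a set $\Omega_i$ of columns labelled by $[r_i]\times\Theta$. Since $\sharp\Omega_i=O(M^{14/15}\log M)$, the sets $\Omega_0,\dots,\Omega_{q+1}$ can be taken disjoint. Let $Z_i\subset\mathbb R^{\Omega_i}$ be the space of vectors

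$$u_{j,\vartheta}=y_j-\tau\vartheta,\qquad(y,\tau)\in\mathbb R^{r_i}\times\mathbb R .\tag{10}$$

This parametrization is injective. We fill the other rows of $T$ as follows.

- Immediately after $B_0$, place for each $i\ge1$ a basis of the orthogonal complement of $Z_i$ in $\mathbb R^{\Omega_i}$. These $o(M)$ rows all precede row $k_1$.
- In $B_i$, for $i\ge1$, place rows supported on $\Omega_i$ that map the vector (10) to $y$.
- Let the remaining rows among the first $M-\ell$ vanish on $\Omega_1\cup\dots\cup\Omega_{q+1}$ and form an independent family together with the rows of $H$ and $V$.
- Let the last $\ell$ rows be zero.

The first two items use $\sharp\Omega_i-1$ independent rows on each $\Omega_i$, $i\ge1$. The third is possible because

$$M-\ell-\sum_{i\ge1}(\sharp\Omega_i-1)\le N-\sum_{i\ge1}\sharp\Omega_i .$$

So the first $M-\ell$ rows of $T$ are independent. Let $\bar c$ be the profile given by Proposition 1.

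*Step 3: the residual at $k_i$, for $i\ge1$.* Suppose $\|d\|_\infty\le\log M$. Round $d_{B_i}$ to some $y\in\Theta^{r_i}$, with error at most $M^{-1/3}$ in each entry. Let $u$ be the vector (10) with $\tau=1$. The first $k_i-1$ rows of $T$ annihilate $u$, and $T^{B_i}u=y$.

Any $u'$ annihilated by these rows and supported in $\operatorname{supp}(u)$ belongs to $Z_i$. It also vanishes at every label $(j,y_j)$, so it is a multiple of $u$. Hence the columns of $T^{[k_i-1]}$ indexed by $\operatorname{supp}(u)$ have rank $\|u\|_0-1$. Since $T^{[k_i-1]}$ has full row rank, we can extend them to $k_i$ columns of rank $k_i-1$. Lemma 5(b) gives

$$\bar e_{k_i}\le r_iM^{-2/3}\le2M^{-1/15}\qquad(1\le i\le q+1).\tag{11}$$

*Step 4: the type.* By Kolmogorov's maximal inequality and Lemma 1, the following hold with probability tending to one: $d_{B_0}$ is regular, $\|d\|_\infty\le\log M$, $|S'_\ell-\ell|\le\ell^{2/3}$, and

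$$|S_j-j|\le M^{0.55},\qquad S_j<\frac{sj}2,\qquad S'_j>\frac{2j}{\log M}\qquad\text{for all }j\in[M].\tag{12}$$

Put $g_k:=\bar c_0-\bar c_k$. From (4), (6), (11) and (12),

$$g_{k_i}-k_i=(f(x_i)+o(1))R\qquad(0\le i\le q+1).\tag{13}$$

The polygonal line through the points $(k,g_k)$, $k\in K$, therefore has successive slopes

$$(1+o(1))s,\qquad1+\frac RM\Big(\frac{f(x_i)-f(x_{i-1})}{x_i-x_{i-1}}+o(1)\Big)\quad(1\le i\le q+1),\qquad\frac{1+o(1)}{\log M}.$$

The last slope is $(\bar e_{k_{q+1}}+S'_\ell)/(r_{q+1}+\ell-1)$. The slopes decrease strictly because $f$ is strictly concave. It remains to check that every other point $(k,g_k)$ lies strictly below this line.

- For $0<k<k_0$ and for $M-\ell<k<M$, this follows from the last two bounds in (12).
- For $k=k_i+t\in B_i$ with $t\ge1$, the gain $g_k-g_{k_i}$ is at most $8t/s$ if $i=0$, by (6). It is at most $2M^{-1/15}$ if $i\ge1$, by (11). In each case it is less than $t$ times the next slope.
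- For any other $k\notin K$, the band is a single row between $k_0$ and $k_{q+1}$. Then $g_k-k=S_k-k=o(R)$, whereas the line exceeds $k$ by at least $(1-o(1))R$, by (13).

So $\bar c(d)$ has type $K$, and Lemma 4(b) applies. □

For bounded redundancy, both extra levels in Theorem 7 are unavoidable.

**Proposition 2.** *Let H1 hold with $N=O(M)$, and suppose $\mathbb P(J=K_M)\to1$ for deterministic sets $K_M$. Then the least positive element of $K_M$ is $o(M)$, and its largest element below $M$ is $M-o(M)$.*

*Proof.* Call these elements $k$ and $k'$. By (3), $\mathbb P(kz_1^2\le2M)\to1$, which forces $k=o(M)$. Also by (3), for every fixed $\theta>0$,

$$\mathbb P(c_{k'}\le\theta M)\ge\mathbb P(z_M^2\le\theta)-o(1).$$

Suppose $k'\le(1-\epsilon)M$ along a subsequence. For $\theta<\epsilon/e$, Lemma 3 bounds the left side by $2^N(e\theta/\epsilon)^{\epsilon M/2}$. This tends to zero for small $\theta$, a contradiction. □

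## 6 Conclusions and future directions

For isotropic data and an arbitrary matrix of full row rank, the partial equivalence of [7] extends to one nontrivial level with probability at least $1-1/M$. It need not extend further. Since our examples fill open sets, no genericity assumption on $A$ changes this. A procedure that solves $(\mathcal R_\beta)$ exactly for every $\beta$ can thus be offered only one sparsity level between the null vector and an exact fit, for most data.

Two questions remain open.

- Does $p(M,N)\to0$ whenever $N/M\to\infty$? Theorem 4 shows that this growth is necessary. Theorem 6(a) proves sufficiency only when $N/M$ outgrows every power of $\log M$.
- How many levels are guaranteed under bounds on coherence or conditioning? Our matrices come from limits of row scalings and have nearly parallel columns. We give no estimate of their condition numbers, and the constructions do not apply to well-conditioned dictionaries.

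## A Proofs for levels that no matrix can avoid, section 2

**Proof of Lemma 1.** The claim is trivial if $\psi(y)\ge1/2$. Otherwise, summing (2) over $j$ gives $\psi(y)/(1-\psi(y))\le2\psi(y)$.

**Proof of Lemma 2.** Apply Gram–Schmidt orthonormalization to $M$ independent columns of $A$. The first $k$ of them give $c_k\le\sum_{i>k}z_i^2$.

By Theorem 1, the convex minorant is affine on $[0,k_-]$. Hence

$$z_1^2\le c_0-c_1\le(c_0-c_{k_-})/k_-\le\|d\|^2/k_- .$$

It is also affine on $[k_+,M]$, so $c_j\ge c_{k_+}(M-j)/(M-k_+)$ for $k_+\le j\le M$. This gives the third inequality in (3). The second follows by taking $j=M-1$.

**Proof of Lemma 3.** The span of any $m$ columns lies in a subspace of dimension $m$. The squared distance from $d$ to that subspace has law $\chi^2_{M-m}$. For $y<M-m$, apply (2) with $\psi(v)\le\sqrt{ev}$ and take a union bound over supports. For larger $y$, the claimed bound exceeds one.

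## B Proofs for building corners in the optimal values, section 3

**Proof of Lemma 4.** (a) The functions $\sqrt{c_k(A,\cdot)}$ are 1-Lipschitz and vanish at $0$. For sequences of such functions, pointwise and locally uniform convergence coincide. By the Arzelà–Ascoli theorem, the closure of this family is compact and metrizable. The limit profiles are exactly the squares of the elements of this closure.

(b) Let $c(A^{(\nu)},\cdot)\to\bar c$. Having type $K$ is an open condition, so Fatou's lemma gives

$$\liminf_\nu\ \mathbb P\big(c(A^{(\nu)},d)\text{ has type }K\big)\ge\mathbb P\big(\bar c(d)\text{ has type }K\big).$$

Hence the set in (b) is nonempty. At a matrix in general position, the projectors onto the spans of at most $M$ columns depend continuously on the matrix, and so do the $c_k$. The same inequality then shows that the probability of type $K$ is lower semicontinuous in $A$. This proves openness.

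**Proof of Lemma 5.** First let $G$ be in general position. Let $D_\varepsilon$ be the diagonal matrix equal to $\varepsilon^i$ on the $i$th band. Fix $\omega$ with $\sharp\omega=k$, where $a<k\le b$.

Gaussian elimination gives a basis $u^1,\dots,u^k$ of $\mathbb R^\omega$ such that $Gu^j$ vanishes in the rows before $j$ and equals $1$ in row $j$. The vectors $u^{a+1},\dots,u^k$ form a basis of $\mathbb R^\omega\cap\ker G^{[a]}$.

As $\varepsilon\downarrow0$, a multiple of $D_\varepsilon Gu^j$ converges to the restriction of $Gu^j$ to the band containing $j$. These limits are independent because they are triangular. They span $\mathbb R^{[a]}\oplus Y_\omega(G)$. Therefore

$$c_k(D_\varepsilon G,d)\to e_k(G,d)+\sum_{i>b}d_i^2,$$

and the right side is a limit profile. Also $\dim Y_\omega(G)=k-a$, so $e_b(G,d)=0$. Applying Lemma 4(a) to the profiles of the $G^{(\nu)}$ proves (4) and (a).

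For (b), let $u\in\mathbb R^\omega$ satisfy $T^{[a]}u=0$. Since $T^{[a]}_\omega$ has full row rank, the projections of $u$ onto $\mathbb R^\omega\cap\ker(G^{(\nu)})^{[a]}$ converge to $u$. So every point of $Y_\omega(T)$ is a limit of points of $Y_\omega(G^{(\nu)})$.

**Proof of Lemma 6.** Let $w_1,\dots,w_m$ be a basis of $W$. For $y\in\mathbb R^r$, consider the exterior product

$$P(y):=\bigwedge_{j=1}^m\big(V+\operatorname{diag}(y)Q\big)w_j .$$

Its coordinates are minors of order $m$, which are multilinear in the rows. Hence

$$P(y)=\sum_{\sharp E\le m}P_E\prod_{i\in E}y_i .$$

This polynomial is nonzero: on $y=(v,\dots,v)$, the coefficient of $v^m$ is $\bigwedge_jQw_j\ne0$. If $y$ is supported in $E$, all the factors lie in $VW+\mathbb R^E$. It follows that $P_E\in\bigwedge^m(VW+\mathbb R^E)$.

Under the substitution $y_i=\eta^{2^i}$, distinct sets $E$ give distinct powers of $\eta$. Thus $P(y)\ne0$ for small $\eta>0$, which is the injectivity claim. After division by its lowest power of $\eta$, $P(y)$ converges to a single nonzero coefficient $P_E$. The Plücker embedding of the Grassmannian is closed, so $P_E$ represents the limit of $V_\eta W$. This limit lies in $VW+\mathbb R^E$.
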